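\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sdp}{\operatorname{sdp}}
\newcommand{\tax}{\operatorname{tax}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{The Critical Resolution for Approximating Modularity in Power-law Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small communities are commonly sought by maximizing modularity with a resolution parameter $\lambda>1$. Dinh and Thai gave an $O(\log n)$ approximation algorithm for $\lambda=1$ in power-law networks with exponent $1<\beta<2$, and remarked that a constant $\lambda$ leaves the ratio unchanged. We determine how far the resolution can in fact be raised in these networks. Let $\tau=\lambda-1\ge0$ be bounded, let $\Delta$ be the maximum degree and let $R=\Delta^{2-\beta}$, the order of the average degree. We show that the best achievable ratio is essentially
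\[
\rho=\max\{1,\ \min\{\tau R,\ \tau^2\Delta\}\}.
\]
Our first result is a randomized $O(\rho\log^3 n)$ approximation algorithm. Our second is that no efficient algorithm improves on $\rho$ by a factor $n^{\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, or by a factor $\log^{21}n$ under the randomized Exponential Time Hypothesis. Under the latter, polylogarithmic guarantees end at $\lambda-1=\max\{1/R,\Delta^{-1/2}\}$, up to logarithmic factors. For every fixed $\lambda>1$, the ratio $O(n^{2/\beta-1})$ obtained by attaching each leaf to its neighbor has the optimal exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}
Communities in social, biological and technological networks are often found by maximizing \emph{modularity} \cite{NG}. This measure tends to merge small communities \cite{FB}. The usual remedy is to multiply its null-model term by a \emph{resolution parameter} $\lambda>1$ \cite{RB}. It is therefore natural to ask which performance guarantees survive the change.

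For $\lambda=1$, exact maximization is NP-hard \cite{Brandes}. DasGupta and Desai \cite{DD} proved APX-hardness and gave a logarithmic approximation for most regular graphs. Dinh, Li and Thai \cite{DLT} ruled out every finite ratio in general networks, using instances whose optimum is zero or barely positive. Garc\'ia-Soriano and Miyauchi \cite{GM} recently reduced the additive error to $0.3790$.

Power-law degrees keep the optimum away from zero and allow multiplicative guarantees. Dinh and Thai \cite{DT,DT13} obtained a constant factor for exponents $\beta>2$ and a factor $O(\log n)$ for $1<\beta\le2$. The last section of \cite{DT} states, without proof, that a constant $\lambda$ does not change these asymptotic ratios.

The closest work on this question that we know is by Bullinger et al.\ \cite{Bull}. They show that partitioning with arbitrary signed weights is NP-hard to approximate within $n^{1-\varepsilon}$, but has an $O(\log n)$ approximation when the weights have a nonnegative sum. Modularity weights have a negative sum when $\lambda>1$. They are far from arbitrary, however, since they come from a simple graph with prescribed degrees. Hardness in power-law graphs has been studied for other problems, such as Max-Cut \cite{GHK}, and lower bounds on the ordinary modularity of all such graphs with $\beta>2$ appear in \cite{AKS}.

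In this paper, we find the best approximation ratio, up to lower-order factors, for every $1<\beta<2$ and every bounded $\lambda\ge1$, including values that tend to $1$ with the size of the network. Table~\ref{tab} shows the answer. For $\lambda=1+n^{-a}$ with fixed $a\ge0$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal exponent of $n$ in the ratio is
\[
\max\{0,\ \min\{2/\beta-1-a,\ 1/\beta-2a\}\}.
\]
The case $a=0$ shows that the remark in \cite{DT} fails by a polynomial factor.

\begin{table}[t]
\centering
\caption{The ratio $\rho$, for $\tau=\lambda-1$ and $R=\Delta^{2-\beta}$}
\label{tab}
\begin{tabular}{ccc}
\toprule
$1<\beta<3/2$ & $3/2\le\beta<2$ & $\rho$\\
\midrule
$\tau\le\Delta^{-1/2}$ & $\tau\le 1/R$ & $1$\\
$\Delta^{-1/2}\le\tau\le\Delta^{1-\beta}$ & -- & $\tau^2\Delta$\\
$\tau\ge\Delta^{1-\beta}$ & $\tau\ge1/R$ & $\tau R$\\
\bottomrule
\end{tabular}
\end{table}

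The middle row needs new ideas on both sides. The algorithm splits the network at random and divides each group in two. It succeeds because unequal degrees force every network to have good divisions of its random subsets. The lower bound hides a Clique instance in a random network. We add a disassortative term, tuned to the power law, that cancels the chance communities formed by nodes of intermediate degree.

\textbf{Organization.} Section~\ref{sec:pre} fixes notation and quotes the results we use. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:hard} the matching lower bound. Section~\ref{sec:dis} discusses consequences and limitations.

\section{Preliminaries}
\label{sec:pre}
A network is a simple graph $G=(V,E)$ with $n$ nodes, $m$ edges, adjacency matrix $A$ and degrees $d_i$. For $S\subseteq V$, let $\vol(S)=\sum_{i\in S}d_i$ and let $e(S)$ count the edges inside $S$. The modularity of a partition $\mathcal C$ at resolution $\lambda=1+\tau$ is
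\[
Q_\lambda(\mathcal C)=\sum_{S\in\mathcal C}\frac{e(S)}m-\lambda\tax(\mathcal C),
\]
where $\tax(\mathcal C)=\sum_{S\in\mathcal C}(\vol(S)/2m)^2$. Its maximum is $Q^*_\lambda\le1$. An $r$-approximation algorithm is a randomized polynomial-time algorithm that reaches $Q^*_\lambda/r$ with probability at least $2/3$.

As in \cite{DT}, we use the model $P(\alpha,\beta)$ of Aiello, Chung and Lu \cite{ACL}. Put $\Delta=e^{\alpha/\beta}$. A \emph{power-law network} is any network with exactly $\lfloor(\Delta/x)^\beta\rfloor$ nodes of each degree $x\ge1$, plus one more leaf if the degree sum would be odd.

Throughout, $\beta\in(1,2)$ and $\tau_0\ge1$ are fixed rationals, $0\le\tau\le\tau_0$, and $\Delta$ is large. The positive constants $c,C$ depend only on $\beta,\tau_0$ and may change between occurrences. We have $n=\Theta(\Delta^\beta)$ and $2m=(\kappa+o(1))\Delta^2$, where
\[
\kappa=\int_0^1t\lfloor t^{-\beta}\rfloor\,dt\ge\int_0^1t\lfloor 1/t\rfloor\,dt=\frac{\pi^2}{12}>0.82 .
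\]
We write $R=\Delta^{2-\beta}=\Theta(m/n)$ and
\[
\rho=\max\{1,\min\{\tau R,\tau^2\Delta\}\},\quad \tau^*=\max\{1/R,\Delta^{-1/2}\}.
\]
Thus $\rho>1$ exactly when $\tau>\tau^*$.

Let $s_i=d_i/\sqrt{2m}$ and $s(S)=\sum_{i\in S}s_i$. The modularity matrix is $B_{ij}=A_{ij}-s_is_j$, and its rows sum to zero. Let $B^0_S$ be its restriction to $S$ with the diagonal set to zero. By semidefinite duality,
\begin{align*}
\sdp(S)&:=\max\{\langle B^0_S,X\rangle: X\succeq0,\ X_{ii}=1\}\\
&=\min\Big\{\sum\nolimits_i y_i:\operatorname{diag}(y)-B^0_S\succeq0\Big\}\ge0 .
\end{align*}
For a matrix $Z$ we write $Z(I,J)=\sum_{i\in I,j\in J}Z_{ij}$. We use four known results.

\begin{enumerate}
\item \emph{Charikar--Wirth} \cite{CW}. In randomized polynomial time one can find $x\in\{\pm1\}^S$ with $\E[x^TB^0_Sx]\ge c\,\sdp(S)/\log n$.
\item \emph{Dinh--Thai} \cite[Lemma 1]{DT}. Some partition into at most two communities has $Q_1\ge Q_1^*/2$.
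\item \emph{Motzkin--Straus} \cite{MS}. If a graph $H$ has no clique on $q$ nodes, then $u^TA_Hu\le(1-\frac1{q-1})(\sum_au_a)^2$ for all $u\ge0$.
\item \emph{Impagliazzo--Paturi--Zane} \cite{IPZ}. Under the randomized Exponential Time Hypothesis (ETH), Clique on $n_H$ nodes has no bounded-error algorithm with running time $2^{o(n_H)}$.
\end{enumerate}

\section{An Approximation Algorithm for All Bounded Resolutions}
\label{sec:alg}
\subsection{Division of a Random Group into Two Communities}
We first show that a random subset of any power-law network has a good division. The proof squares a positive semidefinite matrix entry by entry. Such products are also used by R\"aty, Sudakov and Tomon \cite{RST} to study positive discrepancy. Here we exploit the spread of the degrees.

\begin{lemma}
\label{lem:sample}
There are constants $\delta,N_0>0$ with the following property. Let $k\ge1$ and $N=\Delta/k\ge N_0$, and let $S$ contain each node of a power-law network independently with probability $1/k$. Then $\sdp(S)\ge\delta N^{3/2}$ with probability at least $1/2$.
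\end{lemma}
\begin{IEEEproof}
\emph{Choosing bands of degrees.} Let $\nu$ be the probability measure on $(0,1]$ with density $t\lfloor t^{-\beta}\rfloor/\kappa$. The share of the volume on nodes with $d_i/\Delta$ in a fixed interval tends to the $\nu$-measure of that interval. Also $s_i^2=(1+o(1))(d_i/\Delta)^2/\kappa\le1.25(d_i/\Delta)^2$.

Put $\varphi(t)=\max\{t^2/\kappa,1-t^2/\kappa\}$. We claim that $\int\varphi\,d\nu<1$. This is clear if $\kappa\ge1$. Otherwise $\varphi(t)>1$ only for $t>\sqrt\kappa>0.9$, where $\lfloor t^{-\beta}\rfloor=1$. Hence
\[
\kappa\!\int(1-\varphi)d\nu\ge\int_0^1(1-\varphi)t\,dt=\frac\kappa2\Big(\frac14-\frac{(1/\kappa-1)^2}2\Big)>0.
\]
By Jensen's inequality, $\int\sqrt\varphi\,d\nu\le1-4\xi$ for a constant $\xi>0$.

Choose $\varepsilon_0\in(0,1/3)$ with $(1+\varepsilon_0^2)/(1-3\varepsilon_0)\le1+\xi$. Then choose $\varepsilon_1\in(0,\varepsilon_0)$ with $\nu(0,\varepsilon_1]<\xi\,\nu(\varepsilon_1,\varepsilon_0]$. Let
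\[
I=\{i:\varepsilon_1<d_i/\Delta\le\varepsilon_0\},\qquad J=\{i:d_i/\Delta>\varepsilon_1\}.
\]
Then $|J|=O(\Delta)$ and
\[
A(I,J)\ge\vol(I)-\vol(V\setminus J)\ge(1-\xi)\vol(I).
\]
Cut $(\varepsilon_1,1]$ into $r$ equal intervals, and let $J_1,\dots,J_r$ be the corresponding parts of $J$. Put
\[
\varphi_l=\max_{i\in J_l}s_i^2+\big(1-2\min_{i\in J_l}s_i^2\big)_+ .
\]
Since $z+(1-2z)_+=\max\{z,1-z\}$, a large constant $r$ gives $\sum_l\sqrt{\varphi_l}\,s(J_l)\le(1-3\xi)s(V)$. For $Y\subseteq V$ define
\[
\Phi(Y)=A(I\cap Y,J\cap Y)-(1+\xi)s(I\cap Y)\sum_l\sqrt{\varphi_l}\,s(J_l\cap Y).
\]
As $s(I)s(V)=\vol(I)$, we get $\Phi(V)\ge\xi\vol(I)\ge c\Delta^2$.

\emph{Sampling.} Each of $s(I\cap S)$, $s(J_l\cap S)$ and $|J\cap S|$ has mean $1/k$ times its value for $S=V$, and variance $O(N)$. The count $A(I\cap S,J\cap S)$ has mean $A(I,J)/k^2$ and variance $O(N^3)$. By Chebyshev's inequality, for large $N_0$, with probability at least $1/2$,
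\begin{equation}
\label{eq:typ}
\Phi(S)\ge c_1N^2\quad\text{and}\quad|J\cap S|\le CN,
\end{equation}
where $c_1>0$ is a constant.

\emph{Squaring the dual solution.} Assume (\ref{eq:typ}) and $\sdp(S)<\delta N^{3/2}$, where $\delta\le1$. Take $Z=\operatorname{diag}(y)-B^0_S\succeq0$ with $\sum y_i<\delta N^{3/2}$, and note that $y\ge0$. Delete the at most $\sqrt\delta N$ nodes with $y_i>\sqrt{\delta N}$, and call the rest $S'$. Then $\sum_{i\in S'}y_i^2\le\delta N^2$ and
\begin{equation}
\label{eq:philow}
\Phi(S')\ge(c_1-C\sqrt\delta)N^2 .
\end{equation}
By the Schur product theorem, the matrix $\hat Z_{ij}=Z_{ij}^2$ is positive semidefinite. For $i\ne j$,
\[
\hat Z_{ij}=(s_is_j)^2+A_{ij}(1-2s_is_j).
\]
Let $Y\subseteq S'$ have $s_i^2\in[a,b]$ for all $i\in Y$. From $Z(Y,Y)\ge0$ we get $A(Y,Y)\le s(Y)^2+\delta N^2$. Therefore
\begin{equation}
\label{eq:sq}
\hat Z(Y,Y)\le\big(b+(1-2a)_+\big)s(Y)^2+2\delta N^2 .
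\end{equation}
Write $I',J',J_l'$ for the intersections of $I,J,J_l$ with $S'$. For $i\in I'$ and $j\in S'$ we have $\hat Z_{ij}\ge(1-3\varepsilon_0)A_{ij}$. The Cauchy--Schwarz inequality for $\hat Z$ and (\ref{eq:sq}) give
\begin{align*}
(1-3\varepsilon_0)&A(I',J')\le\sum_l\sqrt{\hat Z(I',I')\hat Z(J_l',J_l')}\\
&\le(1+\varepsilon_0^2)s(I')\sum_l\sqrt{\varphi_l}\,s(J_l')+C\sqrt\delta N^2 .
\end{align*}
So $\Phi(S')\le C\sqrt\delta N^2$. This contradicts (\ref{eq:philow}) when $\delta$ is a small enough constant.
\end{IEEEproof}

\subsection{The Algorithm and Its Guarantee}
Step i below is the Following algorithm of \cite{DT} with $d_0=1$. Step ii with $k=1$ is the two-community algorithm of the same paper.

\medskip
\noindent\fbox{\begin{minipage}{0.94\columnwidth}
\textbf{Split-and-Divide Algorithm}
\begin{enumerate}
\item[i.] Form a partition by joining each leaf to its neighbor and leaving the other nodes apart.
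\item[ii.] For each integer $k\le\Delta$, assign the nodes independently and uniformly to $k$ groups. Divide each group $S$ in two by the Charikar--Wirth signs for $B^0_S$.
\item[iii.] Repeat step ii polynomially many times, and return the partition of largest $Q_\lambda$ seen in steps i and ii.
\end{enumerate}
\end{minipage}}
\medskip

\begin{theorem}
\label{thm:alg}
In power-law networks with $1<\beta<2$, and for all $0\le\tau\le\tau_0$, Split-and-Divide is an $O(\rho\log^3n)$-approximation algorithm for $Q_{1+\tau}$. For $\tau\le\tau^*/\log n$ its ratio is $O(\log n)$.
\end{theorem}
\begin{IEEEproof}
It suffices to bound expected values. Indeed, $Q_\lambda\le1$, so one trial reaches half of a positive expectation $\mu$ with probability at least $\mu/2$. Every expectation we use is at least $c/\Delta$.

In step i, the number of internal edges is at least half the number of leaves, and each community has volume at most $2\Delta$. So its value is at least
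\begin{equation}
\label{eq:follow}
\frac{\lfloor\Delta^\beta\rfloor}{2m}-\frac{\lambda\Delta}m\ge\frac cR .
\end{equation}

In step ii, with signs $x$,
\[
2mQ_1=\sum_iB_{ii}+\frac12\sum_{\text{groups }S}\big(B^0_S(S,S)+x^TB^0_Sx\big).
\]
The first sum is at least $-\Delta$. The terms $B^0_S(S,S)$ have total expectation $\frac1k\sum_{i\ne j}B_{ij}\ge0$. The expected tax is at most $1/k+\Delta/2m$. Hence
\begin{equation}
\label{eq:split}
\E Q_\lambda\ge\frac{c}{m\log n}\sum_S\E\sdp(S)-\frac\tau k-\frac C\Delta .
\end{equation}

We now find a value $L$ that the algorithm reaches in every network.

\textbf{Case $\tau>\Delta^{1-\beta}$:} Here $\tau R<\tau^2\Delta$. Take $L=c/R$ from (\ref{eq:follow}), so that $\tau/L\le C\rho$.

\textbf{Case $\tau\le\Delta^{1-\beta}$:} Here $\tau^2\Delta\le\tau R$. By Lemma~\ref{lem:sample}, if $\Delta/k\ge N_0$, the first term of (\ref{eq:split}) is at least $c_2/(\sqrt{k\Delta}\log n)$ for a constant $c_2>0$. Take
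\[
k=1+\big\lfloor(2\tau\log n/c_2)^2\Delta\big\rfloor .
\]
Then $\tau/k$ is at most half of this bound. Moreover $\Delta/k\ge\Delta^{c}$, so the lemma applies and $C/\Delta$ is negligible. We can thus take
\[
L=\max\Big\{\frac cR,\ \frac c{\sqrt\Delta\log n+\tau\Delta\log^2n}\Big\},
\]
and $\tau/L\le C\rho\log^2n$.

In both cases $1/\Delta\le CL$, and $\tau/L\le C$ if $\tau\le\tau^*/\log n$.

Finally, the Dinh--Thai lemma gives $\sdp(V)\ge2mQ_1^*\ge2mQ^*_\lambda$. So (\ref{eq:split}) with $k=1$ gives
\[
\E Q_\lambda\ge cQ^*_\lambda/\log n-\tau-C/\Delta .
\]
Either this is $\Omega(Q_\lambda^*/\log n)$, or $Q^*_\lambda\le C(\tau+1/\Delta)\log n$. In the latter case $Q^*_\lambda/L\le C(1+\tau/L)\log n$. Both claims follow.
\end{IEEEproof}

\section{Hardness of Approximation in Power-law Networks}
\label{sec:hard}
This section shows that $\rho$ cannot be improved. The reduction has three stages. We encode Clique in a small matrix, place the matrix in a fractional network with power-law degrees, and round that network to a simple graph.

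\begin{theorem}
\label{thm:hard}
Let $1<\beta<2$. Let $\tau=\tau(\Delta)\in(0,\tau_0]$ be a rational number computable in time polynomial in the integer $\Delta$. Consider maximizing $Q_{1+\tau}$ in power-law networks.
\begin{enumerate}
\item[(a)] If $\varepsilon>0$ is fixed and $\rho\ge n^\varepsilon$ for all large $\Delta$, there is no $(\rho/n^\varepsilon)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(b)] If $\rho\ge\log^{21}n$ for all large $\Delta$, there is no $(\rho/\log^{21}n)$-approximation algorithm under the randomized ETH.
\end{enumerate}
\end{theorem}

\subsection{Encoding Clique}
Let $H$ be a graph on $n_H$ nodes, and ask whether it has a clique on $q$ nodes, where $3\le q\le n_H$. We may assume $n_H\ge400$. Put
\[
h'=\lceil2\tau_0\rceil n_H,\qquad h=n_H+h',\qquad\eta=\frac\tau{2h^2}.
\]
The next lemma adapts the familiar link between Clique and copositivity \cite{MS,MK} to matrices with zero row sums.

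\begin{lemma}
\label{lem:K}
One can construct a symmetric $h\times h$ matrix $K$, with entries in $[-1,2\tau_0]$ and zero row sums, such that:
\begin{enumerate}
\item if $Y$ is a $q$-clique of $H$, then $K(Y,Y)\ge\tau q^2+\tau/2$;
\item if $H$ has no $q$-clique, then $u^TKu\le(\tau-\eta)(\sum_au_a)^2$ for all $u\ge0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\theta=\tau/(1-\frac1{q-1/2})\in(\tau,2\tau)$ and $r_a=\theta\deg_H(a)$. Index $K$ by the nodes of $H$ and $h'$ extra indices. On the nodes of $H$ put $K=\theta A_H$. Between a node $a$ and an extra index put $-r_a/h'\ge-1$. Between any two extra indices, equal or not, put $\sum_ar_a/h'^2\le\tau/2$. Every row sums to zero.

For a $q$-clique, $\theta q(q-1)-\tau q^2=\theta q/(2q-1)\ge\tau/2$. For the second claim, note that
\[
\theta\Big(1-\frac1{q-1}\Big)=\tau-\frac\theta{(q-1)(2q-1)}\le\tau-\eta .
\]
Apply the Motzkin--Straus inequality to the first block, use $\tau/2\le\tau-\eta$ on the extra block, and drop the nonpositive cross terms.
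\end{IEEEproof}

\subsection{A Fractional Power-law Network}
Fix a large integer $\Delta$ with
\begin{equation}
\label{eq:size}
\rho\ge(h\log n)^{10}.
\end{equation}
Since $\rho\le\tau_0\Delta$, this implies $h\le\Delta^{1/10}$. Create $n$ nodes and prescribe their degrees $d_i$ by the power law.

The \emph{core} $V'$ consists of the nodes of degree greater than a constant $D$. As $|V'|\le\Delta^\beta D^{1-\beta}/(\beta-1)$, we can choose $D$ so that $9|V'|\le\Delta^\beta/2$. Put $M=\vol(V')$. Then $M\ge0.8\Delta^2$ and $M/2m=1-O(1/R)$.

Let $\Delta_h=\Delta h^{-1/\beta}\le\Delta/20$. Define $V_{\rm hi}$, $V_{\rm mid}$ and $V_{\rm lo}$ as the nodes with degrees in
\[
(\Delta/2,\Delta],\qquad(\Delta/20,\Delta/2],\qquad(\sqrt\Delta,\Delta_h/2],
\]
respectively. Each degree in $(\Delta_h/2,\Delta_h]$ occurs at least $h$ times. So there are disjoint sets $U_1,\dots,U_h$, each with exactly one node of every such degree. They have a common volume $W\ge c\Delta^2/h^2$. Extend $K$ to the core by $K_{ij}=K_{ab}$ for $i\in U_a$, $j\in U_b$, and $K_{ij}=0$ for all other pairs.

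We need two vectors $f,g$ on the core with $\sum f_id_i=\sum g_id_i=0$. The vector $f$ keeps the edge probabilities below one. Comparing $\lfloor t^{-\beta}\rfloor$ with $\lfloor1/t\rfloor$ and $t^{-2}$ gives
\begin{gather*}
0.37\Delta^2\le\vol(V_{\rm hi})\le(\ln2+o(1))\Delta^2\le0.7\Delta^2,\\
\vol(V_{\rm mid})\ge\big(\tfrac{\pi^2}{12}-\tfrac38-\tfrac1{20}-o(1)\big)\Delta^2\ge0.39\Delta^2 .
\end{gather*}
Let $f$ be $1/2$ on $V_{\rm hi}$, $-\vol(V_{\rm hi})/(2\vol(V_{\rm mid}))\ge-1$ on $V_{\rm mid}$, and zero elsewhere.

The vector $g$ suppresses chance communities. For $\beta\ge3/2$ let $g=0$. For $\beta<3/2$ and $i\in V_{\rm lo}$, let $g_i\le1$ be the least integer power of two with
\[
g_i\ge(\sqrt\Delta/d_i)^{\beta-1}.
\]
Let $g=-\gamma$ on $V_{\rm hi}$ and $g=0$ elsewhere, where $\gamma$ makes $\sum g_id_i=0$. Since $\sum_id_i^{2-\beta}\le C\Delta^{3-\beta}$ for $\beta<3/2$,
\begin{equation}
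\label{eq:gamma}
0\le\gamma\le C\Delta^{(1-\beta)/2}.
\end{equation}

For $i,j\in V'$, including $i=j$, define
\[
p_{ij}=\frac{d_id_j}M\,(1-f_if_j-g_ig_j+K_{ij}).
\]

\begin{proposition}
\label{prop:p}
We have $\sum_jp_{ij}=d_i$ and $0\le p_{ij}\le\min\{1,Cd_id_j/M\}$.
\end{proposition}
\begin{IEEEproof}
The row sums follow from the choice of $f,g$, the equal volumes of the $U_a$, and the zero row sums of $K$. If $i,j\in V_{\rm hi}$, the bracket lies in $[0,3/4]$ and $d_id_j\le\Delta^2$. If $i,j\in\bigcup_aU_a$, it lies in $[0,1+2\tau_0]$ and $d_id_j\le\Delta^2/h$. In all other cases it lies in $[0,3/2]$ and $d_id_j\le\Delta^2/2$. Now use $M\ge0.8\Delta^2$ and $h\ge400(1+2\tau_0)$.
\end{IEEEproof}

For $S\subseteq V'$, write $g(S)=\sum_{i\in S}g_id_i$, define $f(S)$ likewise, and let $u_a=\vol(S\cap U_a)$. Then
\begin{equation}
\label{eq:form}
M\sum_{i,j\in S}p_{ij}=\vol(S)^2-f(S)^2-g(S)^2+u^TKu .
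\end{equation}

\subsection{The Rounding}
Independent rounding would disturb the degrees by more than we can afford. We use dependent rounding on even cycles \cite{GKPS}, and keep the cycles short as in degree-preserving sparsification \cite{Chu}. Bansal \cite{Bansal} gives a general method of this kind. We include a direct proof of the version we need.

For a set $F$ of unordered pairs of distinct nodes, $p(F)$ denotes the sum of $p$ over $F$. Let $\ell=2\lceil\log_2n\rceil$.

\begin{lemma}
\label{lem:round}
In expected polynomial time one can find values $X_{ij}\in[0,1]$ on the pairs of $V'$ such that $\sum_{j\ne i}X_{ij}=\sum_{j\ne i}p_{ij}$ for every $i$, at most $4|V'|$ values are fractional, and for every $F$ and $t>0$,
\[
\Pr\big[|X(F)-p(F)|>3\sqrt{\ell t\,p(F)}+4\ell t\big]\le2e^{-t}.
\]
\end{lemma}
\begin{IEEEproof}
Start with $x=p$. Suppose more than $4|V'|$ pairs are fractional. They contain a bipartite graph with more than $2|V'|$ edges, hence one of minimum degree at least three. Breadth-first search in it finds an even cycle of length at most $\ell$.

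Let $\epsilon$ be the least distance from $\{0,1\}$ of a value on this cycle. Add $\epsilon$ and $-\epsilon$ alternately around it, choosing between the two alternations by a fair coin. This preserves the sum at each node. With probability at least $1/2$ another value becomes integral, and it then never changes. So the process ends in expected polynomial time. Call the result $X$.

Fix $|z|\le1/(2\ell)$ and put $\psi(x)=zx+2\ell z^2x(1-x)$. On $[0,1]$ we have $|\psi'|\le2|z|$. Suppose a cycle meets $F$ in $j\le\ell$ pairs. The step changes $\Psi=\sum_{e\in F}\psi(x_e)$ by $\pm a-2\ell z^2j\epsilon^2$, where $|a|\le2|z|j\epsilon$. Since $\cosh a\le e^{a^2/2}\le e^{2\ell z^2j\epsilon^2}$, the process $e^\Psi$ is a bounded supermartingale. Using $zx\le\psi(x)\le zx+2\ell z^2x$, we get
\[
\E e^{z(X(F)-p(F))}\le e^{2\ell z^2p(F)} .
\]
Apply Markov's inequality for both signs of $z$, with $|z|=\min\{1/(2\ell),\sqrt{t/(2\ell p(F))}\}$.
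\end{IEEEproof}

For a set $S$ of nodes, let $X(S)$ and $p(S)$ be the sums over the pairs inside $S$. Put $w_S=\vol(S)/M$. The following is a discrepancy bound in the style of \cite{FKS}.

\begin{lemma}
\label{lem:disc}
With probability $1-o(1)$, every $S\subseteq V'$ satisfies
\[
|X(S)-p(S)|\le C\log^3n\,\Big(|S|+\sqrt{w_S}\sum_{i\in S}\sqrt{d_i}\Big).
\]
\end{lemma}
\begin{IEEEproof}
For nonempty $S_1,S_2\subseteq V'$, let $F$ be the pairs with one end in each. Apply Lemma~\ref{lem:round} with $t=3(|S_1|+|S_2|)\ln n$. By a union bound, with probability $1-o(1)$ none of these events occurs.

Divide the core into $O(\log n)$ classes, with degrees within a factor of two in each class. Let $S_1,S_2$ be the intersections of $S$ with two classes, possibly equal, where $|S_1|\ge|S_2|$. Proposition~\ref{prop:p} gives $p(F)\le C\vol(S_1)w_S$. Also $\sqrt{|S_1|\vol(S_1)}\le2\sum_{i\in S_1}\sqrt{d_i}$. So
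\[
|X(F)-p(F)|\le C\log^2n\,\Big(|S_1|+\sqrt{w_S}\sum_{i\in S_1}\sqrt{d_i}\Big).
\]
Sum over the pairs of classes. Each class plays the role of $S_1$ only $O(\log n)$ times.
\end{IEEEproof}

We now build $G$. First take the pairs with $X_{ij}=1$ as edges. No core node exceeds its prescribed degree, and the total shortfall is at most
\[
\sum_ip_{ii}+8|V'|\le9|V'|\le\Delta^\beta/2 .
\]
Fill it by attaching distinct leaves.

The unused nodes have prescribed degrees in $[1,D]$ with an even sum, and there are more than $D^2+D$ of them. Such a sequence satisfies the Erd\H{o}s--Gallai inequalities: the $j$ largest terms sum to at most $D^2$ for $j\le D$, and to at most $j(j-1)$ for $j>D$. Realize it on these nodes by the Havel--Hakimi algorithm.

The result $G$ is a simple graph with exactly the power-law degrees. At most $Dn$ edges have an end outside the core, and at most $4n$ values of $X$ are fractional. So every partition $\mathcal C$ satisfies
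\begin{equation}
\label{eq:close}
\Big|\sum_{S\in\mathcal C}e(S)-\sum_{S\in\mathcal C}X(S\cap V')\Big|\le Cn .
\end{equation}

\subsection{Correctness and the Gap}
Assume that the event of Lemma~\ref{lem:disc} holds. By (\ref{eq:size}) we have $\rho>1$, so
\begin{equation}
\label{eq:rho}
\frac\tau\rho=\max\Big\{\frac1R,\frac1{\tau\Delta}\Big\},\qquad\Delta^{-1/2}\le\frac\tau{\sqrt\rho}.
\end{equation}

\begin{proposition}
\label{prop:yes}
If $H$ has a $q$-clique, then $Q^*_\lambda\ge c\tau/h^4$.
\end{proposition}
\begin{IEEEproof}
Let $Y$ be the clique. Make $S=\bigcup_{a\in Y}U_a$ one community and every other node a singleton. Both $f$ and $g$ vanish on $S$. By (\ref{eq:form}), Lemma~\ref{lem:K} and $M\le2m$,
\[
\frac{p(S)}m\ge\Big(\frac W{2m}\Big)^2\Big(\lambda q^2+\frac\tau2\Big)-\frac n{2m}.
\]
The tax is at most $(qW/2m)^2+\Delta/2m$. Also $\sum_{i\in S}\sqrt{d_i}\le h\Delta^{3/2}$. Lemma~\ref{lem:disc} and (\ref{eq:close}) therefore give
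\[
Q_\lambda\ge\frac{c\tau}{h^4}-C\log^3n\,\Big(\frac1R+\frac h{\sqrt\Delta}\Big).
\]
By (\ref{eq:rho}) and (\ref{eq:size}), the subtracted term is $o(\tau/h^4)$.
\end{IEEEproof}

\begin{proposition}
\label{prop:no}
If $H$ has no $q$-clique, then $Q^*_\lambda\le Ch^3(\log^7n)\,\tau/\rho$.
\end{proposition}
\begin{IEEEproof}
Take any partition, and let $S$ range over the intersections of its communities with the core. Put
\begin{gather*}
T=\sum_Sw_S^2,\qquad P=\sum_S\Big(\frac{g(S)}M\Big)^2,\\
\mathcal E=\frac1M\sum_S\sqrt{w_S}\sum_{i\in S}\sqrt{d_i}.
\end{gather*}
Both $T$ and $P$ are at most one. By (\ref{eq:form}) and Lemma~\ref{lem:K},
\[
\sum_Sp(S)\le\frac M2\big((\lambda-\eta)T-P\big).
\]
The tax is at least $(M/2m)^2T\ge T-C/R$. With Lemma~\ref{lem:disc} and (\ref{eq:close}), this gives
\begin{equation}
\label{eq:master}
Q_\lambda\le-\eta T-P+C\log^3n\,(\mathcal E+1/R).
\end{equation}

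\textbf{Case $\beta\ge3/2$:} Here $\mathcal E\le\sum_i\sqrt{d_i}/M\le C(\log n)/R$, and the claim follows from (\ref{eq:rho}).

\textbf{Case $\beta<3/2$:} We have $\sum_id_i^{\beta-1}\le C\Delta^\beta\log n$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
\mathcal E^2\le\frac{C\log n}R\sum_Sw_S\sum_{i\in S}\frac{d_i^{2-\beta}}M .
\end{equation}
We split the double sum into three ranges of degrees.

\emph{Degrees at most $\sqrt\Delta$.} The sum of $d_i^{2-\beta}/M$ over all such nodes is at most $C\Delta^{-1/2}$, and $w_S\le\sqrt T$. They contribute at most $C\sqrt{T/\Delta}$.

\emph{Degrees above $\Delta_h/2$.} Here $d_i^{1-\beta}\le2h\Delta^{1-\beta}$. These nodes contribute at most $2h\Delta^{1-\beta}T$.

\emph{Nodes of $V_{\rm lo}$.} Here $d_i^{2-\beta}\le\Delta^{(1-\beta)/2}g_id_i$, and
\[
\sum_{i\in S\cap V_{\rm lo}}g_id_i\le g(S)+\gamma\vol(S).
\]
These nodes contribute at most $\Delta^{(1-\beta)/2}(\sqrt{TP}+\gamma T)$.

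Put $\sigma=\sqrt{T/\Delta}$. Using (\ref{eq:gamma}) and $\Delta^{1-\beta}/R=1/\Delta$ in (\ref{eq:cs}),
\begin{align*}
\mathcal E^2&\le Ch\log n\,\big(\sigma/R+\sigma^2+\sigma\sqrt{P/R}\big)\\
&\le Ch\log n\,\big(\sigma+1/R+\sqrt{P/R}\big)^2 .
\end{align*}
With $\Gamma=C\sqrt h\log^{7/2}n$, inequality (\ref{eq:master}) becomes
\begin{align*}
Q_\lambda&\le\big(\Gamma\sqrt{T/\Delta}-\eta T\big)+\big(\Gamma\sqrt{P/R}-P\big)+\frac\Gamma R\\
&\le\frac{\Gamma^2}{4\eta\Delta}+\frac{\Gamma^2}{4R}+\frac\Gamma R .
\end{align*}
Substitute $\eta=\tau/(2h^2)$ and apply (\ref{eq:rho}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
Stop the rounding, and reject, if it runs for more than $100$ times its expected time bound. The construction then takes time polynomial in $\Delta$ and succeeds with probability at least $0.9$.

For large $\Delta$, the bounds in Propositions~\ref{prop:yes} and~\ref{prop:no} differ by a factor greater than $\rho/(h\log n)^8$. Given an approximation algorithm with at most this ratio, run it on $G$. Accept if the value of its partition exceeds the bound in Proposition~\ref{prop:no}. This decides the Clique instance with bounded error.

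For (a), take $\Delta=h^b$, where the integer constant $b$ is so large that $(h\log n)^{10}\le n^\varepsilon$ for all large $h$. Then (\ref{eq:size}) holds and the running time is polynomial in $n_H$.

For (b), take $\Delta=2^{\lceil h/\log h\rceil}$. Then $h=O(\log n\log\log n)$, so $(h\log n)^{10}\le\log^{21}n$ for large $h$. Again (\ref{eq:size}) holds, and the running time is $2^{o(n_H)}$.
\end{IEEEproof}

\section{Discussion}
\label{sec:dis}
We have located the point at which the logarithmic guarantee of \cite{DT} ends when $1<\beta<2$. It extends to $\lambda=1+\tau^*/\log n$. Under the randomized ETH, no polylogarithmic guarantee exists once $(\lambda-1)/\tau^*$ grows faster than every power of $\log n$. For fixed $\lambda>1$, the Following algorithm has ratio $O(R)$ by (\ref{eq:follow}), and Theorem~\ref{thm:hard} shows that its exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The step of \cite{DT} that breaks is the passage to two communities, which pays an extra tax of at least $\tau/2$.

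The proofs also give an unconditional statement. Suppose $\rho\ge\log^{11}n$. Every power-law network has $Q^*_\lambda\ge c\tau/(\rho\log^2n)$, by the value $L$ in Theorem~\ref{thm:alg}. Proposition~\ref{prop:no}, applied to one fixed graph $H$ without a triangle and $q=3$, gives networks with $Q_\lambda^*\le C\tau(\log^7n)/\rho$. So $\tau/\rho$ is, up to logarithmic factors, the least modularity that these degrees allow.

The remark in \cite{DT} remains correct for $\beta\ge2$, where the left side of (\ref{eq:follow}) is still $(1-o(1))e^\alpha/2m$ for fixed $\lambda$. Our lower bounds use randomized reductions, and our networks need not be connected. We do not determine the exact power of $\log n$ in the ratio. In particular, our results do not decide whether $O(\log n)$ is optimal at $\lambda=1$.

\end{document}
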